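# Finite fields and the number of maximal and maximum cliques of hypergraphs of large rank

Claude

*Autonomous unpublished manuscript*

**Abstract** The local and global solutions of the polynomial programs of Rota Bulò and Pelillo, and of Chang, Peng and Yao, correspond to the maximal and maximum cliques of a hypergraph. We study how many such cliques there can be. Let $\pi(t,r)$ be the largest limiting density of $t$-cliques in an $r$-uniform hypergraph with no $(t+1)$-clique. If $t\to\infty$ and $r/t\to1-1/q$ for a fixed real $q>1$, a known bound gives $\pi(t,r)\le\prod_{j\ge1}(1-q^{-j})+o(1)$. We prove that this bound is attained when $q$ is a prime power and $r\ge(1-1/q)t+t^{4/5}$, and that it is not attained when $q$ is not a prime power. We also prove that $1-\pi(t,r)\sim(t-r)/t$ whenever $t-r\to\infty$ and $t-r=o(t)$. In the corresponding ranges, we obtain the same conclusions for the largest number of maximal cliques of an $n$-vertex hypergraph of rank at most $r$, measured against $\binom n{\lfloor n/2\rfloor}$.

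**Keywords** Hypergraph · Maximum clique · Turán density · Polynomial optimization · Projective space

## 1 Introduction and main results

Let $H$ be a hypergraph on $V=[n]=\{1,\dots,n\}$ whose edges have sizes in a prescribed set $T$ of positive integers, the *edge types*. We say that $H$ has *rank at most $r$* if $T\subseteq[r]$, and that it is an *$r$-graph* if $T=\{r\}$. A set $X\subseteq V$ is a *clique* if every subset of $X$ with size in $T$ is an edge. It is a *$t$-clique* if also $|X|=t$. A clique is *maximal* if no other clique contains it, and *maximum* if no clique is larger. The *characteristic vector* of $X$ has entries $1/|X|$ on $X$ and $0$ elsewhere. It lies in the simplex $S=\{\vec x\in\mathbb R^n:\vec x\ge0,\ \sum_i x_i=1\}$.

Motzkin and Straus (1965) expressed the clique number of a graph through a quadratic program on $S$. For an $r$-graph $H$ with complement $\overline H$, Rota Bulò and Pelillo (2009) used the program

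$$\text{minimize }\ \sum_{e\in\overline H}\prod_{i\in e}x_i+\tau\sum_{i=1}^n x_i^r\quad\text{subject to }\ \vec x\in S.\tag{1}$$

**Theorem 1.1** (Rota Bulò and Pelillo (2009)) *Let $r\ge3$ and $0<\tau\le\frac1{r(r-1)}$. The local (global) solutions of (1) are exactly the characteristic vectors of the maximal (maximum) cliques of $H$.*

Chang, Peng and Yao (2014) extended this correspondence to hypergraphs with edge types $\{1,r\}$ and applied it to Turán densities of complete hypergraphs. Asking how many solutions these programs have leads to another Turán problem, which contains the classical problem for the complete $r$-graph on $r+1$ vertices.

**Definition 1.1** Let $M(n,r)$ be the largest number of maximal cliques of an $n$-vertex hypergraph of rank at most $r$. Let $M^*(n,r)$ be the largest number of maximum cliques of an $n$-vertex $r$-graph. For $2\le r\le t\le n$, let $\mathrm{ex}(n,t,r)$ be the largest number of $t$-cliques of an $n$-vertex $r$-graph with no $(t+1)$-clique, and put
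$$\pi(t,r)=\lim_{n\to\infty}\mathrm{ex}(n,t,r)\Big/\binom nt .$$

By averaging, the ratio is non-increasing in $n$. So the limit exists, and
$$M(n,r)\ge M^*(n,r)\ge\mathrm{ex}(n,t,r)\ge\pi(t,r)\binom nt.\tag{2}$$

For graphs, Zykov (1949) proved that $\pi(t,2)=t!/t^t$, and Moon and Moser (1965) determined $M(n,2)$. The number $\pi(r,r)$ is the Turán density of the complete $r$-graph on $r+1$ vertices. It is $1-\Theta(1/r)$ by de Caen (1983) and Pikhurko (2025). Bodnár (2023) proved that $\pi(4,3)=3/8$, and extended de Caen's bound to clique densities. In our notation his bound reads
$$\pi(t,r)\le\prod_{j=1}^{t-r+1}\left(1-\binom{t-r+1}{j}\Big/\binom tj\right).\tag{3}$$

The standard lower bounds come from splitting $V$ into parts and allowing a clique at most $r-1$ vertices in each part; see Tomescu (1981), Cochefert et al. (2016) and Gurumukhani et al. (2024). If $r\le(1-\varepsilon)t$, this gives only $\pi(t,r)\ge c$ with $c=O_\varepsilon(t^{-1/2})$. In contrast, the right side of (3) stays away from zero as long as $r/t$ does.

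The numbers $\mathrm{ex}(n,t,r)$ also arise for monotone depth-three circuits. In that setting Gurumukhani et al. (2026) obtained exact results for $r=3$ and $t\ge n/2$. The construction of Lecomte and Ramakrishnan (2026) improves on splitting into parts, but it uses negations and so does not define a hypergraph.

We begin with a form of (3) that applies to maximal cliques of all sizes at once. Put
$$N(n,t,r)=\binom nt\prod_{j=1}^{t-r+1}\left(1-\frac{n-t}{n-t+j}\binom{t-r+1}{j}\Big/\binom tj\right),$$
where an empty product is $1$.

**Theorem 1.2** *If $H$ has $n$ vertices and rank at most $r$, where $r\ge2$, then $\sum_X1/N(n,|X|,r)\le1$, the sum being over all maximal cliques $X$ of $H$.*

For real $q>1$ let
$$\varphi(q)=\prod_{j=1}^\infty(1-q^{-j}).$$
Our main result shows that, when $r$ is proportional to $t$, the asymptotic sharpness of (3) depends on an arithmetic condition.

**Theorem 1.3** *Fix a real number $q>1$, and let $t\to\infty$ with $r/t\to1-1/q$.*

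*(a) If $q$ is a prime power and $r\ge(1-1/q)t+t^{4/5}$, then $\pi(t,r)\to\varphi(q)$.*

*(b) If $q$ is not a prime power, then $\limsup\pi(t,r)<\varphi(q)$.*

For example, the limit for $r=\lceil t/2+t^{4/5}\rceil$ is $\varphi(2)=0.2887\ldots$, whereas $\varphi(6)$ cannot be reached with $r\sim5t/6$. Close to the classical case $t=r$, no arithmetic condition is needed.

**Theorem 1.4** *If $t-r\to\infty$ and $t-r=o(t)$, then*
$$\pi(t,r)=1-(1+o(1))\frac{t-r}{t}.$$

Here $t-r$ may grow arbitrarily slowly. For comparison, let $R=t+1-r\ge2$ be fixed and $t$ large. Then the Turán systems of Pikhurko (2025) and a union bound give $1-\pi(t,r)=O(R^2\log R/t)$.

The next result gives asymptotically exact Moon–Moser theorems for hypergraphs with arbitrary edge types.

**Theorem 1.5** *Let $n\to\infty$ and write $C_n=\binom n{\lfloor n/2\rfloor}$.*

*(a) Suppose that $2r/n\to1-1/q$ for a fixed real $q>1$. Then $\limsup M(n,r)/C_n\le\varphi(q)$, with strict inequality if $q$ is not a prime power. If $q$ is a prime power and $r\ge(1-1/q)n/2+n^{4/5}$, then $M(n,r)$ and $M^*(n,r)$ are both $(\varphi(q)+o(1))C_n$.*

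*(b) If $n-2r\to\infty$ and $n-2r=o(n)$, then $M(n,r)$ and $M^*(n,r)$ are both $\big(1-(1+o(1))\frac{n-2r}n\big)C_n$.*

**Corollary 1.6** *Let $q$ be a fixed prime power, $r=\lceil(1-1/q)n/2+n^{4/5}\rceil$ and $0<\tau\le\frac1{r(r-1)}$. Over all $n$-vertex $r$-graphs, the largest number of local solutions of (1) and the largest number of global solutions of (1) are both $(\varphi(q)+o(1))C_n$.*

Several ideas below come from earlier work. The proof of Theorem 1.2 bounds the probability that a random procedure finds a given solution, as in Lubell (1966) and Paturi et al. (1999). Ellis et al. (2024) used the bases of $\mathbb F_q^t$ to construct daisy-free hypergraphs of density about $\varphi(q)$, and van der Pol et al. (2025) studied Turán problems for matroid bases. Lemma 2.7 is a crude uniform version of the results of Pikhurko (2025) and Liu and Pikhurko (2025), proved by Pikhurko's recursion.

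Bases alone do not solve our problem. Any $t+1$ vectors in $\mathbb F_q^t$ are dependent, but the dependence may involve all of them, and we need one that involves at most $r$. The new point of both constructions is that long dependences can be detected, and cheaply forbidden, inside one part of the vertex set. For the converse we recover a finite projective space from any hypergraph that nearly attains the bound.

## 2 Proofs of the main results

A *relation* among vectors $f(v)$ over $\mathbb F_q$ is a nonzero coefficient vector $c$ with $\sum_vc_vf(v)=0$. Its *support* is $\{v:c_v\ne0\}$. A uniformly random $k\times k$ matrix over $\mathbb F_q$ is invertible with probability
$$\prod_{j=1}^k(1-q^{-j})\ge\varphi(q)\ge1-\frac1{q-1}.\tag{4}$$
For a binomial variable $\xi$ with $k$ trials and mean $\mu$, and for $u\ge0$, we use the standard bounds
$$\Pr(|\xi-\mu|\ge u)\le2\exp(-2u^2/k),\qquad \Pr(\xi\le\mu-u)\le\exp\big(-u^2/(2\mu)\big).\tag{5}$$

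Both constructions are described by forbidden sets, which we call *obstacles*.

**Lemma 2.1** *Let $2\le r\le t$. Suppose that for every $n$ there is a random family of obstacles in $[n]$, each of size at most $r$, with the following properties. Every $(t+1)$-set always contains an obstacle, and each fixed $t$-set contains none with probability at least $p$. Then $\pi(t,r)\ge p$.*

*Proof* Take as edges the $r$-sets that contain no obstacle. A set of size at least $r$ is then a clique exactly when it contains no obstacle. So there is no $(t+1)$-clique, and the expected number of $t$-cliques is at least $p\binom nt$. ∎

### 2.1 Proof of Theorem 1.2

For a clique $Y\ne V$ define
$$B(Y)=\{v\in V: Y\cup\{v\}\text{ is not a clique}\},\qquad\rho(Y)=1-\frac{|B(Y)|}{n-|Y|}.$$
If $Y\subseteq Y'$ are such cliques, then $B(Y)\subseteq B(Y')$ and $\rho(Y)\ge\rho(Y')$.

The *greedy process* starts from the empty set. At each step it adds a uniformly random vertex among those that extend the current clique, and it stops at a maximal clique. A *run* $\omega$ is thus an ordering of a maximal clique $X$. Write $t=|X|$, and let $X_j$ be $X$ with its last $j$ vertices removed. The probability of the run is
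$$\gamma(\omega)=\frac{(n-t)!}{n!}\prod_{j=1}^t\frac1{\rho(X_j)}.\tag{6}$$

For each maximal clique $X$ and each $a\notin X$, fix a set $C_X(a)\subseteq X$ of size at most $r-1$ such that $C_X(a)\cup\{a\}$ is not a clique. For $Z\subseteq X$ put
$$B_X(Z)=\{a\notin X:C_X(a)\subseteq Z\}\subseteq B(Z).$$
If $X$ is ordered uniformly at random and $1\le j\le t-r+1$, then
$$\mathbb E|B(X_j)|\ge\mathbb E|B_X(X_j)|\ge(n-t)\binom{t-r+1}j\Big/\binom tj.\tag{7}$$

*Proof of Theorem 1.2* Sum (6) over the orderings of $X$ and apply Jensen's inequality twice. The process ends at $X$ with probability
$$\binom nt^{-1}\mathbb E\prod_{j=1}^t\frac1{\rho(X_j)}\ \ge\ \binom nt^{-1}\exp\Big(-\sum_{j=1}^t\mathbb E\ln\rho(X_j)\Big)\ \ge\ \binom nt^{-1}\prod_{j=1}^t\frac1{\mathbb E\rho(X_j)}.$$
By (7) and $\rho\le1$, this is at least $1/N(n,t,r)$. The probabilities of all outcomes sum to $1$. ∎

### 2.2 Proof of Theorem 1.3

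**Lemma 2.2** *Let $q$ be a fixed prime power. If $t\to\infty$ and $(1-1/q)t+t^{4/5}\le r\le t$, then $\pi(t,r)\ge\varphi(q)-o(1)$.*

*Proof* Put $D=\lceil t^{0.55}\rceil$, $L=\lfloor t/2\rfloor+D$ and $k=\lfloor t/2\rfloor-2D$. Write
$$\mathbb F_q^t=U_0\oplus U_1\oplus U_2,\qquad\dim U_1=\dim U_2=k.$$
Independently put each vertex into $V_1$ or $V_2$ with equal probability. Give each $v\in V_i$ an independent uniform vector $f(v)\in U_0\oplus U_i$. A *local relation* is a relation among the $U_i$-components of the vectors $f(v)$, $v\in V_i$, for $i=1$ or $i=2$. The obstacles are:

1. all $(L+1)$-subsets of $V_1$ and of $V_2$;
2. all supports of local relations that have size greater than $r/2$ and at most $L$;
3. all supports of relations of $f$ that have size at most $r$.

Since $q\ge2$, we have $L+1\le r$ for large $t$. So every obstacle has size at most $r$.

Let $Y$ be a $(t+1)$-set with no obstacle of type 1 or 2. There is a relation $c$ of $f$ supported in $Y$. The restriction of $c$ to $V_i$ is zero or a local relation. Its support has size at most $|Y\cap V_i|\le L$, and hence at most $r/2$. So the support of $c$ is an obstacle of type 3. Thus every $(t+1)$-set contains an obstacle.

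Now fix a $t$-set $X$ and put $t_i=|X\cap V_i|$. By (5), with probability $1-o(1)$ we have $t_1,t_2\le L$. Condition on such a partition. Then $X$ has no obstacle of type 1, and $k+D\le t_i\le k+3D$.

A given nonzero coefficient vector on $X\cap V_i$ is a local relation with probability $q^{-k}$. The support size of a uniform coefficient vector is binomial with mean $(1-1/q)t_i$, which is at most $r/2-t^{4/5}/3$ for large $t$. By (5), the expected number of local relations in $X$ with support larger than $r/2$ is at most
$$4q^{3D}\exp(-2t^{0.6}/9)=o(1).$$
So with probability $1-o(1)$ there is no obstacle of type 2 in $X$.

A union bound over linear functionals shows that the $U_i$-components on $X\cap V_i$ fail to span $U_i$ with probability at most $q^{k-t_i}\le q^{-D}$. Condition on these components, and suppose that they span for both $i$. The coefficient vectors $c$ on $X$ with $\sum c_vf(v)\in U_0$ then form a space of dimension
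$$(t_1-k)+(t_2-k)=\dim U_0.$$
The $U_0$-components are still independent and uniform, so $c\mapsto\sum c_vf(v)$ is a uniformly random linear map from this space to $U_0$. By (4) it is injective with probability at least $\varphi(q)$. In that case $X$ supports no relation of $f$, and so has no obstacle of type 3. Lemma 2.1 completes the proof. ∎

We treat the upper bound in a setting that also covers Theorem 1.5. A *$q$-sequence* is a sequence of pairs $(H,\mathcal F)$, where $H$ has $n$ vertices and rank at most $r$, and $\mathcal F$ is a family of maximal cliques of $H$ such that, uniformly over $X\in\mathcal F$,
$$|X|\to\infty,\qquad n-|X|\to\infty,\qquad r/|X|\to1-1/q.$$
We measure $\mathcal F$ by its Lubell function
$$h(\mathcal F)=\sum_{X\in\mathcal F}\binom n{|X|}^{-1}.$$

**Lemma 2.3** *Every $q$-sequence satisfies $\limsup h(\mathcal F)\le\varphi(q)$.*

*Proof* For fixed $j$, the $j$th factor of the product in $N(n,|X|,r)$ tends to $1-q^{-j}$, uniformly over $\mathcal F$. Every factor is at most $1$. Hence $N(n,|X|,r)\le(\varphi(q)+o(1))\binom n{|X|}$, and Theorem 1.2 applies. ∎

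To study equality we look at the last steps of the greedy process. In a run, let $Y_0$ be the first clique with
$$\rho(Y_0)<1-\tfrac12(q^{-4}+q^{-5}).$$
Let $Y_1,Y_2,\dots$ be the cliques that follow it, and put $U=V\setminus Y_0$. Call the run *$\delta$-good* if it has the following properties.

- (G1) It ends at $Y_4$, and $|U|\ge1/\delta$.
- (G2) For $0\le s\le4$, the ratio $|B(Y_s)|/|U|$ differs from $q^{s-4}$ by at most $\delta$.
- (G3) For $2\le s\le4$, writing $Z=Y_{s-2}$ and $Y_s=Z\cup\{b,c\}$,
$$\big|\big(B(Z\cup\{b\})\cap B(Z\cup\{c\})\big)\setminus B(Z)\big|\le\delta|U|.$$

**Lemma 2.4** *If a $q$-sequence satisfies $h(\mathcal F)\to\varphi(q)$, then for some sequence $\delta\to0$ the greedy run is $\delta$-good with probability $1-o(1)$.*

*Proof* Write $h=h(\mathcal F)$ and $g_j=1-q^{-j}$. Define a second distribution $\nu$ on runs: choose $X\in\mathcal F$ with probability $h^{-1}\binom n{|X|}^{-1}$, and order it uniformly. Expectations in this proof refer to $\nu$. By (6), on the support of $\nu$,
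$$W:=\frac{\gamma(\omega)}{\nu(\omega)}=h\prod_{j=1}^{|X|}\frac1{\rho(X_j)},\qquad\mathbb EW\le1.$$
By (7), $\mathbb E\rho(X_j)\le g_j+o(1)$ for every fixed $j$.

Let $\psi(u)=u-1-\ln u$. This function is nonnegative, and it is bounded away from zero outside any neighbourhood of $1$. For fixed $J$ we have $W\prod_{j\le J}\rho(X_j)\ge h$. Therefore
$$\mathbb E\psi(W)+\sum_{j=1}^J\mathbb E\psi\Big(\frac{\rho(X_j)}{g_j}\Big)\le\sum_{j=1}^J\ln g_j-\ln h+o(1)=-\sum_{j>J}\ln g_j+o(1).$$
As $J$ is arbitrary, each term on the left tends to zero. So in $\nu$-probability
$$W\to1,\qquad\rho(X_j)\to g_j\quad\text{for every fixed }j.\tag{8}$$
In particular $\sum_\omega\min\{\gamma(\omega),\nu(\omega)\}=\mathbb E\min\{W,1\}\to1$. Thus the total variation distance between $\gamma$ and $\nu$ tends to zero, and it suffices to check (G1)–(G3) under $\nu$.

By (8) and the monotonicity of $\rho$, we have $Y_0=X_4$ with probability $1-o(1)$. Together with (8) and $n-|X|\to\infty$, this gives (G1) and (G2).

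By (8), the bounded variable $|B(X_j)|/(n-|X|)$ tends to $q^{-j}$ in probability. By (7), $|B_X(X_j)|/(n-|X|)$ has expectation at least $q^{-j}-o(1)$. Hence
$$\mathbb E\,\frac{|B(X_j)\setminus B_X(X_j)|}{n-|X|}\to0.\tag{9}$$
For $1\le j\le3$, write $Z=X_{j+1}$ and $X_{j-1}=Z\cup\{b,c\}$. Given $X$, each of $Z\cup\{b\}$ and $Z\cup\{c\}$ has the distribution of $X_j$, so (9) applies to both. By the definition of $B_X$,
$$B_X(Z\cup\{b\})\cap B_X(Z\cup\{c\})=B_X(Z)\subseteq B(Z).$$
Markov's inequality now gives (G3), provided that $\delta\to0$ slowly enough. ∎

We use the following form of the matroid axioms (Schrijver (2003), Theorem 39.1). A nonempty family $\mathcal I$ of subsets of a finite set, closed under taking subsets, is the family of independent sets of a matroid if, for every $I$ and all distinct $a,b,c\notin I$,
$$I\cup\{a\},\ I\cup\{b,c\}\in\mathcal I\ \Longrightarrow\ I\cup\{a,b\}\in\mathcal I\ \text{ or }\ I\cup\{a,c\}\in\mathcal I.\tag{10}$$

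**Lemma 2.5** *Suppose that a $q$-sequence satisfies $h(\mathcal F)\to\varphi(q)$, and let $0<\varepsilon<1-1/q$. Then for some $m$ there is a matroid of rank $4$ on $[m]$ in which every flat of rank $s$ has size within $\varepsilon m$ of $q^{s-4}m$, for $0\le s\le4$.*

*Proof* Fix $m\ge16/\varepsilon$ with $2m^4\exp(-\varepsilon^2m/2)<1/2$. Take $\delta$ from Lemma 2.4. Run the greedy process until it reaches $Y_0$. Then choose $v_1,\dots,v_m$ independently and uniformly from $U$. By (G1) these vertices are distinct with probability $1-o(1)$. In that case put
$$\mathcal I=\{I\subseteq[m]:Y_0\cup\{v_i:i\in I\}\text{ is a clique}\}.$$

Fix distinct indices $i_1,\dots,i_s$, where $0\le s\le5$. Given the history up to $Y_0$, consider any sequence of $s$ distinct vertices of $U$ that extends $Y_0$ to a clique. It equals $(v_{i_1},\dots,v_{i_s})$ with probability $|U|^{-s}$. The greedy process would choose it next with probability at least $|U|^{-s}$. So by Lemma 2.4, the probability that $v_{i_1},\dots,v_{i_s}$ are distinct and extend $Y_0$ to a clique, but do not give an initial segment of a $\delta$-good run, is $o(1)$.

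There are boundedly many index sequences. Hence, with probability $1-o(1)$, every ordering of every $I\in\mathcal I$ with $|I|\le5$ gives an initial segment of a $\delta$-good run. We draw three conclusions.

First, by (G1), no member of $\mathcal I$ has size $5$.

Second, fix $I,a,b,c$ with $|I|\le2$. Expose the vertices indexed by $I,b,c$, in this order, and suppose that they give an initial segment of a $\delta$-good run. The vertex $v_a$ is still uniform in $U$. By (G3), it makes (10) fail with probability at most $\delta$. So (10) holds for all choices with probability $1-o(1)$.

Third, for $I\in\mathcal I$ put
$$\mathrm{cl}(I)=I\cup\{a:I\cup\{a\}\notin\mathcal I\}.$$
Expose the vertices indexed by $I$, and again suppose that they give an initial segment of a $\delta$-good run. By (G2) and (5), except with probability $2\exp(-\varepsilon^2m/2)$,
$$\big|\,|\mathrm{cl}(I)|-q^{|I|-4}m\,\big|\le\varepsilon m/2+\delta m+4.$$
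The right side is at most $\varepsilon m$ once $\delta\le\varepsilon/4$. There are at most $m^4$ sets $I$ of size at most $4$.

All three conclusions therefore hold together with probability at least $1/2-o(1)$. When they do, $\mathcal I$ is a matroid, and its flats of rank $s$ are the sets $\mathrm{cl}(I)$ with $I\in\mathcal I$ and $|I|=s$. Since $\varepsilon<1-1/q$, the flats of rank at most $3$ are proper subsets of $[m]$. So the rank is $4$. ∎

**Lemma 2.6** *If a $q$-sequence satisfies $h(\mathcal F)\to\varphi(q)$, then $q$ is a prime power.*

*Proof* Take the matroid of Lemma 2.5. Call its flats of rank $1$, $2$ and $3$ points, lines and planes. A flat of rank $s$ has $\big((q^s-1)q^{-4}\pm2\varepsilon\big)m$ elements that are not loops, and its points partition these elements. Hence it contains
$$\frac{q^s-1}{q-1}+O_q(\varepsilon)$$
points. Taking $s=2$ and letting $\varepsilon\to0$ shows that $q$ is an integer, so $q\ge2$.

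For small $\varepsilon$ the error terms must then vanish. Every line has $q+1$ points, every plane has $q^2+q+1$ points, and there are $q^3+q^2+q+1$ points in all.

Within a plane, each point lies on $(q^2+q)/q=q+1$ lines. If a point $p$ of the plane is not on a line $\ell$ of the plane, these must be the $q+1$ lines joining $p$ to the points of $\ell$. So any two lines in a plane meet.

The points and lines therefore form a projective space, and it has more points than a plane. By the Veblen–Young theorem (Veblen and Young (1908)), every projective space of dimension at least three is the projective space over a division ring. Here the division ring has $q$ elements, since lines have $q+1$ points. It is a vector space over its prime field, so $q$ is a prime power. ∎

*Proof of Theorem 1.3* Take $n=2t$, an $r$-graph attaining $\mathrm{ex}(n,t,r)$, and the family $\mathcal F$ of its $t$-cliques. This gives a $q$-sequence, and $\pi(t,r)\le h(\mathcal F)$ by (2). Part (a) follows from Lemmas 2.2 and 2.3.

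If $\limsup\pi(t,r)\ge\varphi(q)$, then Lemma 2.3 shows that $h(\mathcal F)\to\varphi(q)$ along a subsequence. By Lemma 2.6, $q$ is then a prime power. This proves (b). ∎

### 2.3 Proof of Theorem 1.4

**Lemma 2.7** *Let $R\ge8$ and $m\ge R+2$. For every $n$ there is a random family $\mathcal T_m$ of $(m-R)$-subsets of $[n]$ such that every $m$-set always contains a member of $\mathcal T_m$, and each fixed $(m-R)$-set belongs to $\mathcal T_m$ with probability at most $3R^6/\binom mR$.*

*Proof* We use induction on $m$.

*Case 1: $m\le R^3$.* Put $K=4^m$ and $p=2m\ln K/\binom mR$. If $p\ge1$, take all $(m-R)$-sets. Otherwise choose a family $\mathcal S$ of $(m-R)$-subsets of $[K]$, including each independently with probability $p$. The probability that some $m$-subset of $[K]$ contains no member of $\mathcal S$ is at most $K^m\exp(-2m\ln K)=K^{-m}$. If this happens, replace $\mathcal S$ by the family of all $(m-R)$-subsets.

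Colour the vertices of $[n]$ independently and uniformly from $[K]$. Let $\mathcal T_m$ consist of the $(m-R)$-sets that repeat a colour or whose colours form a member of $\mathcal S$. Since $m-R\ge2$, every $m$-set contains such a set. The inclusion probability is at most
$$m^2/K+p+K^{-m}\le3m^2\Big/\binom mR\le3R^6\Big/\binom mR.$$

*Case 2: $m>R^3$.* Put $\ell=\lceil m/R\rceil$ and $k=m-\ell$. Then $R^2<\ell\le2m/R$ and $k-R\ge2m/3$. It follows that
$$\binom mR\Big/\binom kR\le(1+3/R)^R<21,\qquad\binom mR\Big/\binom\ell R\le(2R)^R.$$
Choose a family $\mathcal S$ of $(k-R)$-subsets of $[n]$, including each independently with probability $R^2/\binom kR$. Independently take $\mathcal T_\ell$ from the induction hypothesis.

Use the natural order on $[n]$. Put an $(m-R)$-set into $\mathcal T_m$ if either of the following holds:

- its first $k-R$ elements form a member of $\mathcal S$;
- its first $k$ elements contain no member of $\mathcal S$, and its last $\ell-R$ elements form a member of $\mathcal T_\ell$.

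Given an $m$-set, let $P$ be its first $k$ elements and $Q$ its last $\ell$ elements. If $P$ contains a member of $\mathcal S$, the union of that member with $Q$ lies in $\mathcal T_m$. Otherwise the union of $P$ with a member of $\mathcal T_\ell$ inside $Q$ lies in $\mathcal T_m$. The inclusion probability, multiplied by $\binom mR$, is at most
$$21R^2+\exp(-R^2)(2R)^R\cdot3R^6\le3R^6.\qquad∎$$

By a union bound, a fixed set of size $m-u$, where $u\ge1$, contains a member of $\mathcal T_m$ with probability at most
$$3R^6\binom{m-u}{m-R}\Big/\binom mR\le3R^6(R/m)^u.\tag{11}$$

*Proof of Theorem 1.4* Put $R=t+1-r$. Keeping only the factor $j=1$ in Theorem 1.2 and letting $n\to\infty$ gives $\pi(t,r)\le1-R/t$.

For the lower bound fix $0<\varepsilon<1/10$. Since $t/R\to\infty$, the prime number theorem gives, for large $t$, a prime $q$ with
$$(1-5\varepsilon)t/R\le q\le(1-4\varepsilon)t/R.$$
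Independently put each vertex into $V_2$ with probability $2\varepsilon$, and otherwise into $V_1$. Give each $v\in V_1$ an independent uniform vector $f(v)\in\mathbb F_q^t$. Let $f_k(v)$ consist of its first $k$ coordinates.

Call a pair of integers $(s,m)$ *admissible* if $s+m=t+1$ and $\varepsilon t\le m\le3\varepsilon t$. For each such pair take $\mathcal T_m$ from Lemma 2.7, independently of the partition and the vectors.

Every $s$-set $Z\subseteq V_1$ supports a relation of $f_{s-1}$. Call $Z$ *bad* if every such relation has support larger than $s-R$. The obstacles are as follows, with $(s,m)$ ranging over admissible pairs:

1. all $(\lfloor(1-\varepsilon)t\rfloor+1)$-subsets of $V_1$ and all $(\lfloor3\varepsilon t\rfloor+1)$-subsets of $V_2$;
2. all sets $C\cup Q$, where $C\subseteq V_1$ is the support of a relation of $f_{s-1}$ with $|C|\le s-R$, and $Q$ is an $m$-subset of $V_2$;
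3. all sets $Z\cup Q$, where $Z\subseteq V_1$ is a bad $s$-set and $Q\subseteq V_2$ belongs to $\mathcal T_m$.

For large $t$, all of them have size at most $t+1-R=r$.

Let $Y$ be a $(t+1)$-set with no obstacle of type 1. Then $(|Y\cap V_1|,|Y\cap V_2|)$ is admissible. If $Y\cap V_1$ is bad, then $Y$ contains an obstacle of type 3. Otherwise it contains one of type 2.

We next bound the probability that a fixed $s$-subset of $V_1$ is bad. A bad set supports at least $q-1$ relations with fewer than $R$ zero coefficients. The number $\xi$ of zeros of a uniform vector in $\mathbb F_q^s$ is binomial with mean $s/q\ge(1+\varepsilon)R$. Each nonzero vector is a relation with probability $q^{-(s-1)}$. By Markov's inequality and (5), the probability of being bad is at most
$$\frac q{q-1}\Pr(\xi<R)\le\eta:=2\exp(-\varepsilon^2R/3).$$

Now fix a $t$-set $X$. By (5), it contains an obstacle of type 1 with probability $\exp(-\Omega_\varepsilon(t))=o(R/t)$. For the other two types, condition on the partition and put $a=|X\cap V_1|$ and $b=|X\cap V_2|$.

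An obstacle of type 2 in $X$ requires $m\le b$, that is, $s-1\ge a$. A relation of $f_{s-1}$ is then also a relation of $f_a$. So the $a$ vectors $f_a(v)$, $v\in X\cap V_1$, are dependent. By (4), this has probability at most $1/(q-1)$.

An obstacle of type 3 in $X$ requires $s=a-i$ and $m=b+i+1$ for some $i\ge0$. The set $X\cap V_1$ has a bad $s$-subset with probability at most $\min\{1,\eta t^i\}$. Put $\theta=R/(\varepsilon t)$, which tends to zero. By independence and (11), the probability of an obstacle of type 3 is at most
$$3R^6\theta\sum_{i\ge0}\min\{1,\eta t^i\}\,\theta^i.\tag{12}$$

Define $\lambda\in(0,1)$ by $t^\lambda\theta=1/2$. Since $\min\{1,x\}\le x^\lambda$, the sum in (12) is at most $2\eta^\lambda$. For large $t$, if $R\le\sqrt t$ then $\lambda\ge1/3$, and if $R>\sqrt t$ then $\lambda\ge1/\ln t\ge1/(2\ln R)$. In both cases $\lambda\ge1/(3\ln R)$. As $R\to\infty$, (12) is at most
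$$12R^6\theta\exp\Big(-\frac{\varepsilon^2R}{9\ln R}\Big)=o(R/t).$$

Lemma 2.1 now gives
$$1-\pi(t,r)\le\frac1{q-1}+o(R/t)\le\Big(\frac1{1-5\varepsilon}+o(1)\Big)\frac Rt.$$
Since $\varepsilon$ is arbitrary and $R\sim t-r$, the theorem follows. ∎

### 2.4 Proofs of Theorem 1.5 and Corollary 1.6

Multiplying the ratios of consecutive binomial coefficients gives
$$\binom nt\le C_n\exp\Big(-\frac{(t-n/2)^2-1}{n}\Big)\qquad(0\le t\le n).\tag{13}$$

*Proof of Theorem 1.5* (a) Take a hypergraph attaining $M(n,r)$. Let $\mathcal F$ consist of its maximal cliques whose sizes are within $n^{2/3}$ of $n/2$. This is a $q$-sequence. By (13) only $o(C_n)$ sets have other sizes, so
$$M(n,r)/C_n\le h(\mathcal F)+o(1).$$
Lemma 2.3 gives the upper bound. If the upper limit equals $\varphi(q)$, then $h(\mathcal F)\to\varphi(q)$ along a subsequence, and $q$ is a prime power by Lemma 2.6. The lower bound follows from (2) and Lemma 2.2 with $t=\lfloor n/2\rfloor$.

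(b) The lower bound follows from (2) and Theorem 1.4 with $t=\lfloor n/2\rfloor$. For the upper bound put $d=n/2-r$. Theorem 1.2 gives $M(n,r)\le\max_tN(n,t,r)$.

If $|t-n/2|\ge d^{2/3}$, then (13) gives, for large $n$,
$$N(n,t,r)\le C_n\exp(-4d/n)\le(1-2d/n)C_n.$$
Otherwise $t\sim n/2$ and $t-r+1\sim d$, uniformly in $t$. The factor $j=1$ then gives $N(n,t,r)\le\big(1-(1+o(1))2d/n\big)C_n$. Since $2d=n-2r$, this proves (b). ∎

*Proof of Corollary 1.6* By Theorem 1.1, both numbers lie between $M^*(n,r)$ and $M(n,r)$. Apply Theorem 1.5(a). ∎

## 3 Remarks

Theorems 1.3 and 1.4 can also be read as results of Motzkin–Straus type. Blowing up vertices shows that $\pi(t,r)$ is the supremum of
$$t!\sum_{X}\prod_{i\in X}x_i$$
over all $r$-graphs with clique number $t$ and all $\vec x\in S$, where $X$ runs over the maximum cliques.

Three questions are not settled here.

First, we do not determine the limiting value when $q$ is not a prime power. If $q>2$ and $q'$ is the largest prime power below $q$, then Lemma 2.2 and Theorem 1.3(b) place all limit points of $\pi(t,r)$ in $[\varphi(q'),\varphi(q))$. For $1<q<2$ we prove only the strict upper bound.

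Second, the margin $t^{4/5}$ is not optimized, but our construction needs some margin. In particular, we do not know whether $\pi(2r,r)\to\varphi(2)$.

Third, Theorem 1.4 requires $t-r\to\infty$. It does not give the leading constant of $1-\pi(t,r)$ for fixed $t-r$, and so leaves open the classical case $t=r$.
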